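\documentclass[aoas,preprint]{imsart}

\RequirePackage[OT1]{fontenc}
\RequirePackage{amsthm,amsmath,amssymb}
\RequirePackage[numbers]{natbib}

\startlocaldefs
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\def\eps{\varepsilon}
\def\mE{\mathrm{E}}
\def\one{\mathbf{1}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\sgn{\operatorname{sgn}}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{Exact Minimax Hindsight Regret of the I.I.D. Two-Armed Bandit for Large Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Exact Minimax Hindsight Regret}

\begin{abstract}
We study the two-armed bandit in which the pairs of incomes are
independent and have a common unknown distribution on $[0,1]^2$. The
two incomes of one pair may be dependent. Losses are measured against
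the arm that turns out better in hindsight. We prove that for every
sufficiently large horizon $N$ the minimax expected loss is exactly
$N2^{-N}\binom{N-1}{\lfloor N/2\rfloor}$. This is Cover's value for
the game in which both incomes are observed, so observing only the
chosen arm costs nothing. The value is attained by an explicit index
strategy, and also by a strategy that processes the data in
$O(\ln\ln N)$ batches.

The equality with the complete information value fails, by a term of
order $N^{1/2}$, for every fixed number of arms greater than two. It
fails in the same way for two arms if independent sampling is replaced
by a random ordering of a fixed list of binary data.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In the two-armed bandit problem one repeatedly chooses one of two
actions and sees only the income of the chosen action. In the
interpretation of Kolnogorov~\cite{Koln19}, the actions are
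alternative methods of data processing. He asks what the minimax risk
is, which strategy attains it, and how much is lost if the data are
processed in batches. We answer these questions exactly, for all large
horizons, when the strategy is compared with the method that would
have done better on the same data.

Formally, let $N$ items of data and $K$ methods be given. To the
$n$-th item corresponds a vector of incomes
$\xi_n=(\xi_{n,1},\dots,\xi_{n,K})\in[0,1]^K$. These vectors are
independent with a common unknown distribution $P$, and
$p_\ell=\mE\xi_{n,\ell}$. The coordinates of $\xi_n$ refer to the same
item, and we make no assumption on their dependence. A strategy
$\sigma$ selects a method $y_n$, possibly at random, from the earlier
pairs $(y_j,\xi_{j,y_j})$, $j<n$. The horizon $N$ is known. Two loss
functions are standard (see~\cite{BC}): the pseudo-regret
\begin{equation}\label{a1}
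N\max_\ell p_\ell-\mE\sum_{n=1}^N\xi_{n,y_n}
\end{equation}
and the expected regret in hindsight
\begin{equation}\label{a2}
L_N(\sigma,P)=\mE\Bigl(\max_\ell\sum_{n=1}^N\xi_{n,\ell}
-\sum_{n=1}^N\xi_{n,y_n}\Bigr).
\end{equation}
Our subject is the minimax risk
\[
R_N(K)=\inf_\sigma\sup_P L_N(\sigma,P),
\]
where $P$ ranges over all distributions on $[0,1]^K$. We write
$R_N^{\rm full}(K)$ for the same quantity under complete information,
when the whole vector $\xi_n$ is revealed after the $n$-th choice.

The minimax setting goes back to Robbins~\cite{Robbins}, and most of
the work concerns \eqref{a1}. Vogel~\cite{Vogel} found the order
$N^{1/2}$, and Bather~\cite{Bather83} sharpened the constants. Fabius
and van Zwet~\cite{FZ} obtained exact solutions for $N\le4$. The
limiting constants are described by Gaussian control problems and are
evaluated numerically~\cite{Koln11,Koln19,Adus}. For example,
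\cite{Koln19} gives about $0.37(DN)^{1/2}$ for the Gaussian one-armed
bandit with variance $D$, and about 3\% more if 50 batches are used.

For the loss \eqref{a2} the order is again $N^{1/2}$~\cite{AB}. Kobzar
and Kohn~\cite{KK} found its leading term, about $0.286N^{1/2}$ at the
worst gap, for independent Bernoulli arms with $p_1+p_2=1$. In that
case the two arms carry the same information and no exploration is
needed. Under complete information, Cover~\cite{Cover} solved the game
with two actions and arbitrary binary sequences. Its value is
\begin{equation}\label{a3}
c_N=\tfrac12\mE|S_N|=\frac N{2^N}\binom{N-1}{\lfloor N/2\rfloor}
\sim\Bigl(\frac N{2\pi}\Bigr)^{1/2},
\end{equation}
where $S_N$ is a sum of $N$ independent fair signs. His lower bound
applies to $R_N(2)$. We know of no earlier upper bound for the bandit
that matches it, even in the leading constant.

Our main result is that there is $N_0$ such that
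\begin{equation}\label{a4}
R_N(2)=R_N^{\rm full}(2)=c_N\qquad\mbox{for all }N\ge N_0.
\end{equation}
There is no remainder term. For binary incomes and such $N$, a minimax
strategy is to apply the method with the larger value of
\begin{equation}\label{a5}
\frac{\mbox{number of its successes}+N^{1/2}/4}
{\mbox{number of its applications}}.
\end{equation}
Other incomes are first rounded at random to $0$ or $1$. For large $N$
the same value $c_N$ is attained with $O(\ln\ln N)$ batches, each
processed by a single method. This order of the number of batches was
known to suffice for the rate $N^{1/2}$~\cite{PRCS}; see~\cite{Gao}
for lower bounds.

\begin{Remark}\rm
The worst-case distribution in \eqref{a4} is Cover's: on each item
exactly one method succeeds, and a fair coin decides which. All
strategies lose $c_N$ there. The difficulty is the upper bound. When
$p_1$ and $p_2$ move apart, the better total in \eqref{a2} grows, and
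the strategy must recover all of this growth, at every gap, without
knowing $p_1+p_2$. We do not determine the minimax value of
\eqref{a1}, or that of \eqref{a2} over product distributions only.
\end{Remark}

The article is organized as follows. In Section~\ref{gauss} we show
that the Gaussian limit of \eqref{a5} is described by an explicit
scale mixture of normal distributions. This reduces the required
comparison with Cover's strategy to the inequality $\pi>25/8$. In
Section~\ref{one} we pass from the limit to the exact
equality~\eqref{a4}. Batch processing is treated in
Section~\ref{batch}.

Section~\ref{lim} gives a limiting description of arbitrary
strategies. In Section~\ref{comp} we use it to prove
\begin{equation}\label{a6}
\liminf_{N\to\infty}N^{-1/2}\bigl(R_N(K)-R_N^{\rm full}(K)\bigr)>0
\qquad\mbox{for every }K\ge3.
\end{equation}
We also prove there that, for $K=2$, the minimax risk exceeds $c_N$ by
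a term of order $N^{1/2}$ if the data are a fixed binary list in random
order. Random order and independent sampling often give the same
rates~\cite{Bern}, but here they give different constants.
Section~\ref{disc} contains a discussion.

Several tools are borrowed. Indices of the type \eqref{a5}, and Wiener
approximations to the minimax risk, go back to
Bather~\cite{Bather81,Bather83}. The description of an index strategy
by running minima is that of Mandelbaum~\cite{Mand}. Random rounding of
incomes is used in~\cite{AG}. Our batch strategy combines a rapidly
growing grid, as in~\cite{PRCS}, with simulation from stored
observations, as in~\cite{JGS}. Section~\ref{lim} uses limits of
likelihood ratios, as in~\cite{Adus}, and a nearly uniform prior on the
common mean, as in~\cite{Koln11}.

\section{Index Strategy for the Gaussian Two-Armed Bandit}\label{gauss}

Denote by $\varphi_s$ the normal density with mean $0$ and variance
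$s$. Let $\varphi=\varphi_1$, let $\Phi$ be its distribution function,
and put $\psi=2\Phi-1$. Below, $Z$ is standard normal, $U$ is uniform
on $(0,1)$, $w=1-2U$, and $T,T'$ are standard exponential. The
variables $Z,U,T,T'$ are independent. Put
\[
G(\theta)=\int_0^1\psi(\theta u)\,du.
\]
Differentiation in $\theta$ verifies the identities
\begin{equation}\label{b1}
\theta G(\theta)=\mE|Z+\theta|-\mE|Z|,\qquad
\tfrac12\theta\bigl(1-G(\theta)\bigr)+\mE(Z-\theta)^+=\varphi(0).
\end{equation}
As will be seen, $G(\theta)$ is the expected difference between the
shares of the better and the worse method that is needed to keep the
scaled loss at the level $\varphi(0)=(2\pi)^{-1/2}$.

Let $W_1,W_2$ be standard Wiener processes, independent of each other
and of $U$. For $0\le\lambda\le1$ define
\begin{equation}\label{b2}
M_\ell(t)=\inf_{0<s\le t}\frac{\lambda W_\ell(s)+1/2}{s},\qquad
\Lambda_\lambda=\frac{M_2(U)-M_1(1-U)}2,
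\end{equation}
\begin{equation}\label{b3}
\delta_\lambda(\theta)
=1-2\int_0^1\one\{M_2(t)-M_1(1-t)>2\theta\}\,dt.
\end{equation}
Lemma~\ref{l32} will identify $\delta_\lambda(\theta)$ as the limiting
difference of shares under \eqref{a5}. Its expectation is
$G_\lambda(\theta)=1-2\Pr(\Lambda_\lambda>\theta)$.

\begin{Lemma}\label{l21}
The variable $\Lambda_\lambda$ has the distribution of $Z/V_\lambda$,
where
\begin{equation}\label{b4}
V_\lambda^{-2}=Q_\lambda+\frac{\lambda^4T'}2,\qquad
Q_\lambda=\max\Bigl(\frac{\lambda^2}{1-w^2},\ \frac1{2T(1-w)^2}\Bigr).
\end{equation}
In particular, it has no atoms and
$G_\lambda(\theta)=\mE\psi(\theta V_\lambda)$.
\end{Lemma}

\begin{proof}
By time inversion, $M_\ell(t)$ is the infimum over $r\ge1/t$ of
$\lambda\tilde W(r)+r/2$, where $\tilde W$ is a Wiener process. The
infimum over $r\ge0$ is distributed as $-\lambda^2T$. Hence
$M_\ell(t)$ is distributed as $1/(2t)+\lambda t^{-1/2}Z-\lambda^2T$.
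The difference of two independent standard exponential variables is
distributed as $(2T')^{1/2}Z'$, with $Z'$ another independent standard
normal variable. Therefore $\Lambda_\lambda$ is distributed as
\[
Y+\lambda^2(T'/2)^{1/2}Z',\qquad
Y=\frac w{1-w^2}+\frac{\lambda Z}{(1-w^2)^{1/2}}.
\]
It remains to prove that $\mE e^{ixY}=\mE e^{-x^2Q_\lambda/2}$ for real
$x\ne0$.

Write the Gaussian factor in $\mE(e^{ixY}\mid w)$ as the integral of
its derivative with respect to $\lambda^2$. This gives
\[
\mE e^{ixY}=\frac{x^2}4\int_{\lambda^2}^\infty\!db\int_{-1}^1
\exp\Bigl(\frac{ixw}{1-w^2}-\frac{x^2b}{2(1-w^2)}\Bigr)\frac{dw}{1-w^2}.
\]
On the other hand,
$\mE e^{-x^2Q_\lambda/2}=\frac{x^2}2\int_0^\infty
e^{-x^2s/2}\Pr(Q_\lambda\le s)\,ds$. Conditioning on $w$ and
substituting $s=b/(1-w^2)$, we get
\[
\mE e^{-x^2Q_\lambda/2}=\frac{x^2}4\int_{\lambda^2}^\infty\!db\int_{-1}^1
\exp\Bigl(-\frac{1+w}{2b(1-w)}-\frac{x^2b}{2(1-w^2)}\Bigr)\frac{dw}{1-w^2}.
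\]
Put $w=\tanh(y/2)$ and $a=x^2b/8$. Both inner integrals take the form
\[
\tfrac12e^{-2a}\int_{-\infty}^\infty\exp(-\alpha e^y-\beta e^{-y})\,dy
=e^{-2a}\mathcal K_0\bigl(2\sqrt\alpha\sqrt\beta\bigr),
\]
where $\mathcal K_0$ is the modified Bessel function. This formula
follows for positive $\alpha,\beta$ by a shift of $y$, and for
$\operatorname{Re}\alpha,\operatorname{Re}\beta>0$ by analytic
continuation. In the first integral $(\alpha,\beta)=(a-ix/4,a+ix/4)$,
and in the second $(\alpha,\beta)=(a+1/(2b),a)$. In both cases
$\sqrt\alpha\sqrt\beta=(a^2+x^2/16)^{1/2}$.
\end{proof}

\begin{Theorem}\label{t21}
Let $\kappa=(\pi/8)^{1/2}-5/8>0$. For $0\le\lambda\le1$ and
$\theta\ge0$,
\begin{equation}\label{b5}
G_\lambda(\theta)\ge G(\theta)+\kappa\,\theta\varphi(\theta).
\end{equation}
\end{Theorem}

\begin{proof}
Put $V=Q_1^{-1/2}\le1$ and $\beta=e^{-T'/4}$. By \eqref{b4},
\[
V_\lambda\ge V_1=V(1+V^2T'/2)^{-1/2}\ge V\beta.
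\]
Let $V'=\min(1,4U/3)$. For $s\ge0$ we have
$\mE(V')^s=(s+4)/(4s+4)$ and $\mE\beta^s=4/(s+4)$. So $V'\beta$ is
uniform on $(0,1)$, and
\begin{equation}\label{b6}
G_\lambda(\theta)-G(\theta)\ge
\mE\psi(\theta\beta V)-\mE\psi(\theta\beta V').
\end{equation}

We compare $V$ with $V'$. For $u=2\tau/(1+\tau^2)$, $0<\tau<1$, the
substitution $z=u/(1-w)$ gives
\[
\Pr(V>u)=\frac12\int_{w^2<1-u^2}e^{-u^2/(2(1-w)^2)}\,dw
=\frac u2\int_\tau^{1/\tau}e^{-z^2/2}\,\frac{dz}{z^2}.
\]
Since $2/u=\tau+1/\tau$,
\[
\frac d{d\tau}\,\frac{2\Pr(V\le u)}u
=1-\frac{1-e^{-\tau^2/2}}{\tau^2}+e^{-1/(2\tau^2)}>0.
\]
Thus $\Pr(V\le u)/u$ increases on $(0,1)$, whereas
$\Pr(V'\le u)/u=3/4$. Hence there is $u_0\in[0,1]$ such that
$d(u)=\Pr(V>u)-\Pr(V'>u)$ is nonnegative for $u<u_0$ and nonpositive
for $u>u_0$.

The condition $\tau<z<1/\tau$ means that $u<2z/(1+z^2)$. By Fubini's
theorem,
\[
\mE V=\int_0^\infty\frac{e^{-z^2/2}}{(1+z^2)^2}\,dz
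=\frac12\int_0^\infty e^{-z^2/2}\,dz=\Bigl(\frac\pi8\Bigr)^{1/2}.
\]
The middle equality holds because the derivative of
$ze^{-z^2/2}/(1+z^2)$ is $e^{-z^2/2}(2(1+z^2)^{-2}-1)$. As
$\mE V'=5/8$, we have $\int_0^1d(u)\,du=\kappa$, which is positive
because $\pi>25/8$. Consequently, for $x\ge0$,
\[
\mE\psi(xV)-\mE\psi(xV')=\int_0^12x\varphi(xu)\,d(u)\,du
\ge2x\varphi(xu_0)\kappa\ge2x\varphi(x)\kappa.
\]
Apply this in \eqref{b6} with $x=\theta\beta\le\theta$, and use
$2\mE\beta=8/5>1$.
\end{proof}

\section{Exact Minimax Risk. One-by-One Processing}\label{one}

Let $K=2$. Replace each observed income $\xi$ by $1$ with probability
$\xi$ and by $0$ otherwise. The strategy then faces a Bernoulli bandit
with means $p_1,p_2$. We realize it by two independent Bernoulli
sequences of length $N$, the $k$-th application of method $\ell$
reading the $k$-th term of the $\ell$-th sequence. Let $X_\ell(k)$ be
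the sum of the first $k$ terms, and put
\[
I_\ell(k)=\frac{X_\ell(k)+N^{1/2}/4}k,\qquad I_\ell(0)=\infty.
\]
The strategy $\sigma^\circ$ applies the method with the larger current
index $I_\ell$, and resolves ties by a fair coin. It is symmetric, so
we may assume $p_1\ge p_2$. Denote by $n_1,n_2$ the final numbers of
applications, and put
\[
\Delta=p_1-p_2,\quad \bar p=\frac{p_1+p_2}2,\quad
\theta=N^{1/2}\Delta,\quad \delta=\frac{n_1-n_2}N.
\]
Then
\begin{equation}\label{c1}
L_N(\sigma^\circ,P)=\Delta\,\mE n_2+H_N,\qquad
H_N=\mE\Bigl(\sum_{n=1}^N(\xi_{n,2}-\xi_{n,1})\Bigr)^+ .
\end{equation}
The same formula holds for any strategy, with its own $n_2$. Under
$\mE_\Delta$, let $S_n$ be a sum of $n$ independent signs with mean
$\Delta$.

\begin{Lemma}\label{l31}
We have $H_N\le\mE_\Delta S_N^-$ and
\begin{equation}\label{c2}
L_N(\sigma^\circ,P)\le c_N-\tfrac12N^{1/2}\theta\,
\bigl(\mE\delta-g_N(\Delta)\bigr),
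\end{equation}
where $g_N(\Delta)=\int_0^1\mE_{u\Delta}\sgn S_{N-1}\,du$.
\end{Lemma}

\begin{proof}
Round each $\xi_{n,1}-\xi_{n,2}$ to a sign with the same conditional
mean. Jensen's inequality gives the first assertion. For integer $x$
we have $(x+1)^--(x-1)^-=\sgn x-1$. Therefore
\[
\frac d{d\Delta}\mE_\Delta S_N^-
=-\frac N2\bigl(1-\mE_\Delta\sgn S_{N-1}\bigr).
\]
Integrate from $0$ to $\Delta$, and use $\mE_0S_N^-=c_N$ and
$n_2=N(1-\delta)/2$ in \eqref{c1}.
\end{proof}

In the next two lemmas $N\to\infty$ and $P$ may depend on $N$.

\begin{Lemma}\label{l32}
Let $\bar p\to p\in[0,1]$ and $\theta\to\theta_*<\infty$. Put
$\lambda^2=4p(1-p)$. Then $\delta$ converges in distribution to
$\delta_\lambda(\theta_*)$, jointly with the convergence of
\[
w_\ell^N(t)=2N^{-1/2}\bigl(X_\ell(\lfloor Nt\rfloor)
-\lfloor Nt\rfloor p_\ell\bigr)
\]
to $\lambda W_\ell(t)$, $\ell=1,2$.
\end{Lemma}

\begin{proof}
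Put $J_\ell(k)=\min_{j\le k}I_\ell(j)$. If the first method is chosen
when the counts are $(a,b)$, then $J_1(a)\ge J_2(b)$. Indeed, for each
$j\le a$ it was chosen at counts $(j,b')$ with some $b'\le b$, and so
$I_1(j)\ge I_2(b')\ge J_2(b)$. The same holds with the methods
exchanged. Hence, for $0\le k<N$,
\begin{equation}\label{c3}
\{J_2(k)>J_1(N-1-k)\}\subset\{n_2>k\}\subset\{J_2(k)\ge J_1(N-1-k)\}.
\end{equation}

By the invariance principle and Skorokhod's representation, we may
assume that $w_\ell^N\to\lambda W_\ell$ uniformly, almost surely. For
$s=k/N$,
\[
2N^{1/2}(I_\ell(k)-p_\ell)=(w_\ell^N(s)+1/2)/s.
\]
On a neighborhood of $s=0$ the numerator exceeds $1/4$ for all large
$N$. So $2N^{1/2}(J_\ell(k)-p_\ell)\to M_\ell(t)$ whenever
$k/N\to t>0$. As $\Lambda_\lambda$ has no atoms, almost surely
$M_2(t)-M_1(1-t)\ne2\theta_*$ for almost all $t$. Now pass to the limit
in $n_2/N=\int_0^1\one\{n_2>\lfloor Nt\rfloor\}\,dt$, using \eqref{c3}.
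\end{proof}

An error $o(N^{1/2})$ would destroy the exact equality, so the case
$\theta\to0$ needs a finer estimate. Let $\mE^0$ refer to two sequences
with the same mean $\bar p$, and let $e_{\ell,j}$ be their terms,
standardized under this distribution. The likelihood ratio of the true
distribution is
\[
\cL=\prod_{j=1}^N(1+he_{1,j})(1-he_{2,j}),\qquad
h=\frac\Delta{2(\bar p(1-\bar p))^{1/2}}.
\]
The monomials of this product are orthogonal. Thus, for $\theta\le1$
and $1/4\le\bar p\le3/4$, there is an absolute constant $C$ such that
\begin{equation}\label{c4}
\mE^0(\cL-1)^2\le C\theta^2,\qquad
\mE^0\Bigl(\cL-1-h\sum_{j}(e_{1,j}-e_{2,j})\Bigr)^2\le C\theta^4.
\end{equation}

\begin{Lemma}\label{l33}
If $\bar p\to1/2$ and $0<\theta\to0$, then
\[
\bigl(\mE\delta-g_N(\Delta)\bigr)/\theta\to G_1'(0)-G'(0)
\ge\kappa\varphi(0).
\]
\end{Lemma}

\begin{proof}
By symmetry $\mE^0\delta=0$, so $\mE\delta=\mE^0\delta(\cL-1)$. Also
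$hN^{1/2}/\theta\to1$. From \eqref{c4}, Lemma~\ref{l32} and uniform
integrability,
\[
\mE\delta/\theta\to\mE\,\delta_1(0)\bigl(W_1(1)-W_2(1)\bigr).
\]
Adding the drifts $x$ and $-x$ to $W_1$ and $W_2$ turns $\delta_1(0)$
into $\delta_1(x)$. By the Cameron--Martin formula,
\[
G_1(x)=\mE\,\delta_1(0)\exp\bigl(x(W_1(1)-W_2(1))-x^2\bigr).
\]
So the limit above is $G_1'(0)$. The same expansion of the likelihood
ratio for signs gives, uniformly in $u\in[0,1]$,
\[
\mE_{u\Delta}\sgn S_{N-1}=u\Delta\,\mE_0|S_{N-1}|+O(\theta^2).
\]
Hence $g_N(\Delta)/\theta\to\varphi(0)=G'(0)$. The final inequality
follows from \eqref{b5}.
\end{proof}

\begin{Lemma}\label{l34}
For all $N$ and all $P$ with $\theta>0$,
\[
N^{-1/2}L_N(\sigma^\circ,P)\le
\frac13+\frac4{3N^{1/2}}+\theta e^{-\theta/2}+\frac1{4\theta}.
\]
\end{Lemma}

\begin{proof}
Put $y=p_1-\Delta/4$. By Hoeffding's lemma,
$\exp(2\Delta(ky-X_1(k)))$ is a supermartingale. By the maximal
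inequality, the probability that $I_1(k)\le y$ for some $k$ is at most
$e^{-\theta/2}$. Outside this event $n_2\le\tau$, where $\tau$ is the
first $k$ with $ky-X_2(k)\ge N^{1/2}/4$, or $N$ if there is none.
Wald's identity gives $\frac34\Delta\,\mE\tau\le N^{1/2}/4+1$. This
accounts for the first three terms. Finally,
$x^-\le(x-a)^2/(4a)$ for $a>0$. Taking $a=N\Delta$, we get
$H_N\le\mE_\Delta S_N^-\le1/(4\Delta)$.
\end{proof}

Put $\omega=\min(1,\theta^2)$ if $1/4\le\bar p\le3/4$, and $\omega=1$
otherwise.

\begin{Theorem}\label{t31}
There are $\gamma>0$ and $N_0$ such that for all $N\ge N_0$ and all
distributions $P$ on $[0,1]^2$,
\begin{equation}\label{c5}
L_N(\sigma^\circ,P)\le c_N-\gamma N^{1/2}\omega.
\end{equation}
For these $N$ the strategy $\sigma^\circ$ is minimax, and
$R_N(2)=R_N^{\rm full}(2)=c_N$.
\end{Theorem}

\begin{proof}
If \eqref{c5} fails for every $\gamma$ and $N_0$, there are horizons
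$N\to\infty$, distributions $P$ and numbers $\gamma_N\to0$ with
\begin{equation}\label{c6}
L_N(\sigma^\circ,P)>c_N-\gamma_NN^{1/2}\omega.
\end{equation}
In particular, $\liminf N^{-1/2}L_N\ge\varphi(0)$. Pass to a
subsequence on which $\bar p\to p$ and
$\theta\to\theta_*\in[0,\infty]$. Each of the following four cases
gives a contradiction.

If $\theta_*=\infty$, Lemma~\ref{l34} gives
$\limsup N^{-1/2}L_N\le1/3<\varphi(0)$.

If $0<\theta_*<\infty$, then \eqref{c1}, Lemmas~\ref{l31}
and~\ref{l32} and the central limit theorem give
\[
\limsup N^{-1/2}L_N\le
\tfrac12\theta_*\bigl(1-G_\lambda(\theta_*)\bigr)+\mE(Z-\theta_*)^+.
\]
This is less than $\varphi(0)$ by \eqref{b1} and \eqref{b5}.

If $\theta_*=0$ and $p\ne1/2$, then $\Delta\,\mE n_2=o(N^{1/2})$.
Moreover,
\[
\mE(\xi_{1,1}-\xi_{1,2})^2\le\mE|\xi_{1,1}-\xi_{1,2}|
\le2\min(\bar p,1-\bar p).
\]
The central limit theorem for bounded summands, applied to $H_N$, gives
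$\limsup N^{-1/2}L_N\le(2\min(p,1-p))^{1/2}\varphi(0)<\varphi(0)$.

If $\theta_*=0$ and $p=1/2$, then $\omega=\theta^2$ for large $N$. The
value $\theta=0$ is excluded by \eqref{c2} and \eqref{c6}. By
\eqref{c2} and Lemma~\ref{l33},
$L_N\le c_N-\frac14\kappa\varphi(0)N^{1/2}\theta^2$ for large $N$,
contrary to \eqref{c6}.

Thus $R_N(2)\le c_N$ for $N\ge N_0$. Let $P^*$ give probability $1/2$
to each of $(1,0)$ and $(0,1)$. Under $P^*$ every strategy, even with
complete information, has expected income $N/2$. The better total has
expectation $N/2+c_N$. Hence $c_N\le R_N^{\rm full}(2)\le R_N(2)$.
\end{proof}

\begin{Corollary}
For $N\ge N_0$ the minimax risk equals $c_N$ on every set of
distributions on $[0,1]^2$ that contains $P^*$. In particular, this is
so for the one-armed bandit whose first income is known to be Bernoulli
with mean $1/2$, the joint distribution being otherwise unknown.
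\end{Corollary}

\section{Exact Minimax Risk. Batch Processing}\label{batch}

A batch is a group of consecutive items processed by the same method.
Its size and method are chosen from the incomes of the earlier batches.
The margin in \eqref{c5} is enough to pay for processing in batches.

\begin{Theorem}\label{t41}
There are absolute constants $C$ and $N_1$ with the following property.
For every $N\ge N_1$ there is a strategy $\sigma'$ that uses at most
$2\log_{3/2}\ln N+C$ batches and satisfies $L_N(\sigma',P)\le c_N$ for
all distributions $P$ on $[0,1]^2$.
\end{Theorem}

\begin{proof}
Fix $\eps\in(0,1/4)$, let $N>1/\eps$, and put
\[
\eps_j=\eps^{(3/2)^j},\quad k_j=\lceil N\eps_j\rceil,\quad
b_j=\eps_j^{-3/5},\quad J=\min\{j:N\eps_j\le1\}.
\]
Then $k_J=1$, $k_j\le2N\eps_j$ for $j<J$, and
$J\le\log_{3/2}\ln N+1$. The strategy reads the same two Bernoulli
sequences as $\sigma^\circ$ and has two stages.

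At the first stage, for $j=J,J-1,\dots,0$, it brings both counts to
$k_j$ and computes
\[
d_j=N^{1/2}\bigl(X_1(k_j)-X_2(k_j)\bigr)/k_j.
\]
As soon as $|d_j|>b_j$, it processes all remaining items by the leading
method.

If this never happens, the second stage simulates $\sigma^\circ$ from
its beginning on the stored incomes. Whenever the simulation needs an
income of method $\ell$ that is not yet stored, a batch of $k_0$ items
is processed by this method. Processing ends after $N$ items, the last
batch being truncated if necessary. In all, at most $2(J+1)+1/\eps+1$
batches are used.

Denote the final counts of $\sigma'$ by $n_\ell'$, and put
$\delta'=(n_1'-n_2')/N$. If the second stage is reached, then
$n_\ell'\le n_\ell+k_0$ for both methods, and so $|n_2'-n_2|\le k_0$.
Let $p_1\ge p_2$. In all cases,
\[
n_2'-n_2\le1+\sum_{j=1}^Jk_{j-1}\one\{d_j\le b_j\}+k_0\one\{d_0\le b_0\}
+N\sum_{j=0}^J\one\{d_j<-b_j\}.
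\]
By Hoeffding's inequality, each tail of $d_j-\theta$ beyond $z\ge0$ has
probability at most $\exp(-\eps_jz^2)$. Consequently,
\begin{gather*}
\theta\Pr(d_j\le b_j)\le b_j+\eps_j^{-1/2}\le2b_j,\\
\theta\Pr(d_j<-b_j)\le\eps_j^{-1/2}\exp(-\eps_j^{-1/5}).
\end{gather*}
Put $E=N^{-1/2}(L_N(\sigma',P)-L_N(\sigma^\circ,P))$. By \eqref{c1} and
the equality $\eps_{j-1}b_j=\eps_j^{1/15}$,
\begin{equation}\label{d1}
E\le N^{-1/2}+4\sum_{j\ge1}\eps_j^{1/15}+4\eps^{2/5}
+\sum_{j\ge0}\eps_j^{-1/2}\exp(-\eps_j^{-1/5}).
\end{equation}

Now let $\theta\le1$ and $1/4\le\bar p\le3/4$. By symmetry,
$\mE^0\delta'=\mE^0\delta=0$. Also
\[
\mE^0(\delta-\delta')^2\le\eta(\eps):=
16\eps^2+8\sum_{j\ge0}\exp(-\eps_j^{-1/5}).
\]
By \eqref{c4} and the Cauchy--Schwarz inequality,
\begin{equation}\label{d2}
E=\tfrac12\theta\,\mE^0(\delta-\delta')(\cL-1)
\le C\theta^2\eta(\eps)^{1/2}.
\end{equation}

All three series above tend to zero with $\eps$. Choose $\eps$ small
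and then $N_1\ge N_0$ large. By \eqref{d1} and \eqref{d2},
$E\le\gamma\omega$ for all $P$ and all $N\ge N_1$. The theorem now
follows from \eqref{c5}.
\end{proof}

\begin{Remark}\rm
For binary incomes it suffices to observe the cumulative income of each
batch, as in~\cite{Koln19}. Placing that many successes at random within
the batch gives a sequence with the correct distribution.
\end{Remark}

\section{Invariant Limiting Description of Arbitrary Strategies}\label{lim}

For the lower bounds we need restrictions that all strategies obey.
Consider the two-armed Bernoulli bandit with means
\begin{equation}\label{e1}
p_1=\frac12+\frac{\nu+\theta}{2N^{1/2}},\qquad
p_2=\frac12+\frac{\nu-\theta}{2N^{1/2}},
\end{equation}
where $\nu$ and $\theta$ are real. Given a strategy, put
$F_N(\nu,\theta)=\mE(n_1-n_2)/N$.

Let $B$ be a standard Wiener process in a filtration $(\cG_s)$, and let
$D$ be a random variable with $|D|\le1$. We call $(B,D)$ a {\em bandit
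pair} if
\begin{itemize}
\item[(i)] $\zeta=1-D^2$ is a stopping time and $D$ is
$\cG_\zeta$-measurable;
\item[(ii)] for each $r\in(0,1)$, the variable $D$ differs by at most
$r$ from a $\cG_{1-r}$-measurable variable.
\end{itemize}
Here $D$ stands for the difference of shares, and time measures the
information about $\theta$. Property (i) says that unequal shares
reduce this information when $\nu$ is unknown.

\begin{Lemma}\label{l51}
Every sequence of strategies with $N\to\infty$ has a subsequence on
which $F_N$ converges pointwise to a function $F$. Moreover, there are
numbers $a_i\downarrow0$ and a bandit pair $(B,D)$ such that, for all
$\theta$,
\begin{equation}\label{e2}
\lim_{i\to\infty}\int F(\nu,\theta)\varphi_{1/a_i}(\nu)\,d\nu
=f(\theta):=\mE\,De^{\theta B_1-\theta^2/2}.
\end{equation}
The function $f$ satisfies $2f'(0)\le1-f(0)^2$.
\end{Lemma}

\begin{proof}
Put $u_n=1$ if $y_n=1$, $u_n=-1$ if $y_n=2$, and
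$e_n=2\xi_{n,y_n}-1$. Consider the linear interpolations of
\[
N^{-1/2}\sum_{n\le Nt}u_ne_n,\qquad N^{-1/2}\sum_{n\le Nt}e_n,\qquad
N^{-1}\sum_{n\le Nt}u_n.
\]
For $\nu=\theta=0$ the first two are scaled simple random walks, and
the third is 1-Lipschitz. So on a subsequence they converge jointly in
distribution to a continuous process $(S_t,T_t,\delta_t)$.

The likelihood ratios $\prod_{n\le Nt}(1+N^{-1/2}(\nu+\theta u_n)e_n)$
are martingales with second moments at most
$\exp((|\nu|+|\theta|)^2)$. Expanding their logarithms and passing to
the limit, we see that
\[
M_t^{\nu,\theta}=\exp\bigl(\nu T_t+\theta S_t
-\tfrac12(\nu^2+\theta^2)t-\nu\theta\delta_t\bigr)
\]
is a martingale in the filtration of $(S,T,\delta)$, and that
$F_N(\nu,\theta)\to F(\nu,\theta)=\mE\,\delta_1M_1^{\nu,\theta}$.

For $a>0$ let $\bar M_t^\theta=\int M_t^{\nu,\theta}\varphi_{1/a}(\nu)\,d\nu$.
Gaussian integration gives
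$\bar M_t^\theta/\bar M_t^0=\exp(\theta Y_t-\theta^2A_t/2)$, where
\[
Y_t=S_t-\frac{\delta_tT_t}{t+a},\qquad A_t=t-\frac{\delta_t^2}{t+a}.
\]
Under the probability with density $\bar M_1^0$ these ratios are
martingales for all $\theta$. The process $A$ is nondecreasing and
4-Lipschitz, and $A_t\le t$. By the exponential characterization of
continuous martingales~\cite[Ch.~IV, \S3]{RY}, $Y$ is a martingale with
quadratic variation $A$.

The distributions of $(Y,\delta)$ under these probabilities are
therefore tight, and they converge along some sequence
$a_i\downarrow0$. The exponential martingales have second moments at
most $e^{\theta^2}$. Also, $A_t$ differs by at most $a$ from
$t-\delta_t^2/t$, which is a continuous functional of a 1-Lipschitz
path starting at zero. So in the limit $Y$ is a continuous martingale
with quadratic variation $A_t=t-\delta_t^2/t$, and the left side of
\eqref{e2} equals $\mE\,\delta_1\exp(\theta Y_1-\theta^2A_1/2)$.

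Put $D=\delta_1$. For $t>1$, continue $Y$ by an independent Wiener
process, and put $A_t=A_1+t-1$ and $\delta_t=D$. Denote the augmented
filtration by $(\mathcal F_t)$ and let $\tau_s=\inf\{t:A_t>s\}$. By the
Dambis--Dubins--Schwarz theorem~\cite[Ch.~V, \S1]{RY},
$B_s=Y_{\tau_s}$ is a Wiener process in the filtration
$\cG_s=\mathcal F_{\tau_s}$.

We have $\zeta=A_1$ and $B_\zeta=Y_1$. Further,
$\{\zeta\le s\}=\{\tau_s\ge1\}$, and $D=\delta_{\tau_s}$ on this event.
This proves (i). As $\tau_s\ge s$, we have
$|D-\delta_{\tau_{1-r}}|\le r$, which proves (ii). Optional stopping
now gives \eqref{e2}. Finally, since $\mE B_\zeta^2=1-\mE D^2$,
\[
2f'(0)=2\mE(D-\mE D)B_\zeta\le\operatorname{Var}D+\mE B_\zeta^2
=1-f(0)^2.\qedhere
\]
\end{proof}

\section{Comparison with Complete Information. More Arms and Random Order}\label{comp}

We first take $K\ge3$ methods. Let $\mathcal C_K$ be the convex hull of
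the matrices $gg^\top$, $g\in\{-1,1\}^K$. Let $Z_\Sigma$ be a centered
normal vector with covariance $\Sigma$, write $\max x$ for the largest
coordinate of a vector $x$, and put
\[
v_K=\max_{\Sigma\in\mathcal C_K}\mE\max Z_\Sigma.
\]
The next lemma is an application of the usual Gaussian smoothing of the
maximum (see~\cite{ALST}).

\begin{Lemma}\label{l61}
For fixed $K$, $\limsup N^{-1/2}R_N^{\rm full}(K)\le v_K/2$.
\end{Lemma}

\begin{proof}
Round the coordinates of $2\xi_n-1$ at random to signs with the same
conditional means, and call the resulting vector $x_n$. By Jensen's
inequality, the loss for the incomes $x_n$ is at least twice the
original loss. Use the first $n_0=\lceil N^{1/4}\rceil$ items to form
the empirical mean $\hat\Sigma\in\mathcal C_K$ of $x_nx_n^\top$. Then
$\mE\|\hat\Sigma-\mE x_1x_1^\top\|=O(N^{-1/8})$.

Given $\hat\Sigma$, let $\Psi_n(s)$ be the expectation of
$\max(s+Z_\Sigma)$ with $\Sigma=(N-n)\hat\Sigma+N^{7/8}\mathrm{Id}$.
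Its gradient is a probability vector. Its second and third derivatives
are uniformly $O(N^{-7/16})$ and $O(N^{-7/8})$. Put
$s_n=\sum_{n_0<j\le n}x_j$, and for $n>n_0$ draw $y_n$ from
$\nabla\Psi_n(s_{n-1})$.

Expand both $\Psi_n(s_{n-1}+x_n)$ and $\Psi_{n-1}(s_{n-1})$, which is
the average of $\Psi_n(s_{n-1}+Z_{\hat\Sigma})$, around $s_{n-1}$. This
gives
\[
\mE\bigl(\Psi_n(s_n)-\Psi_{n-1}(s_{n-1})-x_{n,y_n}\bigr)
=O(N^{-7/16-1/8}+N^{-7/8}).
\]
Sum over $n$, and use $\Psi_N(s)\ge\max s$ and
$\Psi_{n_0}(0)\le N^{1/2}v_K+O(N^{7/16})$. The first $n_0$ items add at
most $2n_0$. So the loss for the incomes $x_n$ is at most
$N^{1/2}v_K+O(N^{7/16})$, uniformly in $P$.
\end{proof}

\begin{Theorem}\label{t61}
For every fixed $K\ge3$, $\liminf N^{-1/2}R_N(K)>v_K/2$. Hence
\eqref{a6} holds.
\end{Theorem}

\begin{proof}
Suppose that along a sequence of horizons some strategies have maximal
loss at most $(v_K/2+o(1))N^{1/2}$. Let $\Sigma=\sum_gq_ggg^\top$ attain
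$v_K$, where $q$ is a probability distribution on $\{-1,1\}^K$. We may
take $q_g=q_{-g}$.

Fix $g$ with $q_g>0$ and real numbers $\nu,\theta$. Put
$b=1+|\nu|+|\theta|$. With probability $1-bN^{-1/2}$, draw $2\xi_n-1$
from $q$. Otherwise let its coordinates be independent signs with means
$(\nu+\theta g_\ell)/b$. The methods with $g_\ell=1$ and $g_\ell=-1$
then have the two means \eqref{e1}. So the given strategies act as
randomized two-armed strategies, and Lemma~\ref{l51} supplies functions
$F_g$ and $f_g$.

Put $m_g(\theta)=\mE\max(Z_\Sigma+\theta g)$. By the central limit
theorem, $2N^{-1/2}L_N$ tends to $m_g(\theta)-\theta F_g(\nu,\theta)$
along the subsequence. This limit is at most $v_K=m_g(0)$. Averaging
over $\nu$, we obtain
\[
\theta f_g(\theta)\ge m_g(\theta)-m_g(0)\qquad\mbox{for all }\theta.
\]
The vector $g$ lies in the range of $\Sigma$, so $m_g$ is smooth. Both
sides vanish at $\theta=0$. Hence $f_g(0)=m_g'(0)$ and
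\[
m_g''(0)\le2f_g'(0)\le1-m_g'(0)^2.
\]

On the range of $\Sigma$, the function
$u(t,x)=\mE\max(x+t^{1/2}Z_\Sigma)$ satisfies the heat equation
$2\partial_tu=\sum_gq_g\partial_g^2u$. Also $u(t,0)=t^{1/2}v_K$. Thus
$\sum_gq_gm_g''(0)=v_K$, and
\begin{equation}\label{f1}
v_K\le1-\sum_gq_g\,m_g'(0)^2.
\end{equation}

For $K\ge4$, take the normal vector $(Z,-Z,Z',-Z')$ and repeat
coordinates if necessary. Its covariance is in $\mathcal C_K$. So
$v_K\ge\mE\max(|Z|,|Z'|)=2\pi^{-1/2}>1$, contrary to \eqref{f1}.

For $K=3$, let $d_{ij}^2$ be the variance of the difference of
coordinates $i$ and $j$ of $Z_\Sigma$. The range of three numbers is
half the sum of their pairwise distances. So
$\mE\max Z_\Sigma=(8\pi)^{-1/2}\sum_{i<j}d_{ij}$. On $\mathcal C_3$ we
have $\sum_{i<j}d_{ij}^2\le8$. It follows that $v_3=(3/\pi)^{1/2}$, and
that $q$ may be taken uniform on the six nonconstant sign vectors. The
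coordinates of $Z_\Sigma$ are then exchangeable and almost surely
distinct, so $m_g'(0)=\pm1/3$. Now \eqref{f1} gives
$(3/\pi)^{1/2}\le8/9$, which is false.
\end{proof}

We return to $K=2$ and drop the assumption of independent sampling. Let
an unknown list of $N$ pairs from $\{0,1\}^2$ be presented in uniformly
random order. Denote by $R_N^{\rm perm}$ the minimax value of
\eqref{a2} over all lists. Under complete information the corresponding
value is $c_N$, by Cover's theorem. We will see that a bandit strategy
attaining $c_N$ would have to reproduce the function $G$ exactly,
instead of exceeding it. The next lemma excludes this.

\begin{Lemma}\label{l62}
No bandit pair satisfies $\mE\,De^{\theta B_1-\theta^2/2}=G(\theta)$
for all real $\theta$.
\end{Lemma}

\begin{proof}
Suppose that $(B,D)$ does. Put
\[
\chi(x)=\sgn(x)\bigl(\varphi(x)-2\varphi(0)\Phi(-|x|)\bigr).
\]
Integration by parts gives
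\[
\int\chi(x)e^{\theta x-\theta^2/2}\,dx
=\psi(\theta)-2(\varphi(0)-\varphi(\theta))/\theta=G(\theta).
\]
By uniqueness of Laplace transforms,
$\mE(D\mid B_1=x)\varphi(x)=\chi(x)$ almost everywhere. The function
$\chi$ is continuously differentiable, $\chi''$ has a jump
$-2\varphi(0)$ at zero, and $\chi'''$ is bounded elsewhere. So, with
$H=\varphi_\eps'''(B_1)$,
\begin{equation}\label{f2}
\eps^{1/2}\mE DH=\eps^{1/2}\bigl(2\varphi(0)\varphi_\eps(0)+O(1)\bigr)
\to1/\pi\qquad(\eps\to0).
\end{equation}
We show that (i) and (ii) cannot produce such a jump.

Fix $b\ge1$, $0<\eta<1$ and $R>0$, and let $r=b\eps\le1/2$. Below, $C$
denotes absolute constants. Put $D_s=\mE(D\mid\cG_{1-s})$ for $0<s<1$,
and $D_s=0$ for $s\ge1$. By (ii), $|D-D_s|\le2s$. For $0\le s<1$,
\begin{equation}\label{f3}
\mE\bigl|\mE(H\mid\cG_{1-s})\bigr|
=\mE|\varphi_{\eps+s}'''(B_{1-s})|\le C(\eps+s)^{-3/2}.
\end{equation}
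Indeed, for $s\le1/2$ the density of $B_{1-s}$ is at most $1$, and for
$s>1/2$ the function $\varphi_{\eps+s}'''$ is bounded.

Write $D_r$ as the finite sum of $D_s-D_{2s}$ over $s=2^jr<1$,
$j\ge0$. Each term is $\cG_{1-s}$-measurable and is at most $6s$ in
absolute value. By \eqref{f3},
\begin{equation}\label{f4}
|\mE D_rH|\le Cr^{-1/2}.
\end{equation}

Next we estimate the contribution of $D-D_r$. Put
\[
A=\{\eta\eps<|D|<r^{1/2}\},\qquad
Q=D\one_A-\mE(D\one_A\mid\cG_{1-r}).
\]
By (i), the variable $D\one\{|D|\ge r^{1/2}\}=D\one\{\zeta\le1-r\}$ is
$\cG_{1-r}$-measurable. Hence $|D-D_r-Q|\le2\eta\eps$ and $|Q|\le4r$.
Given $\cG_{1-r}$, the variable $Q$ has mean zero and is constant
outside $A$. Therefore
\[
\mE(|Q|\mid\cG_{1-r})\le8r\Pr(A\mid\cG_{1-r}).
\]
Let $\Gamma=\{|B_{1-r}|\le R\eps^{1/2}\}$. On $\Gamma$ we use
$|H|\le C\eps^{-2}$. Outside $\Gamma$, the bound on the density of
$B_{1-r}$ gives
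\[
\mE|H|\one_{\Gamma^c}\le\eps^{-3/2}\rho_b(R),\qquad
\rho_b(R)=\int_{|x|>R}(|\varphi'''|*\varphi_b)(x)\,dx.
\]
Together with \eqref{f3} and \eqref{f4}, these estimates yield
\begin{equation}\label{f5}
\eps^{1/2}|\mE DH|\le Cb^{-1/2}+C\eta+4b\rho_b(R)
+Cb\,\eps^{-1/2}\Pr(A\cap\Gamma).
\end{equation}
Choose $b$, $\eta$ and then $R$ so that the first three terms sum to
less than $1/\pi$. It remains to find a sequence $\eps\to0$ along which
the last term tends to zero.

Put $s=\eta\eps/8$ and
$A'=\{\eta\eps/2<|D_s|<2r^{1/2}\}\in\cG_{1-s}$. Then
\[
A\subset A'\subset\{\eta\eps/4<|D|<3r^{1/2}\}.
\]
Take $\eps_k\downarrow0$ with $3(b\eps_{k+1})^{1/2}<\eta\eps_k/4$. The
corresponding events $A_k'$ are disjoint. The process
$\varphi_{1-t}(B_t)$, $t<1$, is a positive martingale. So, for every
$n$,
\[
\sum_{k\le n}\mE\one_{A_k'}\varphi_{s_k}(B_{1-s_k})
=\sum_{k\le n}\mE\one_{A_k'}\varphi_{s_n}(B_{1-s_n})\le\varphi(0).
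\]
The terms of the left series therefore tend to zero. Thus, for each
fixed $R'>R$, along $\eps_k$,
\[
\eps^{-1/2}\Pr\bigl(A',\ |B_{1-s}|\le R'\eps^{1/2}\bigr)\to0.
\]
By independence of increments,
\[
\eps^{-1/2}\Pr\bigl(\Gamma,\ |B_{1-s}|>R'\eps^{1/2}\bigr)
\le2R\Pr(b^{1/2}|Z|>R'-R).
\]
Letting $R'\to\infty$, we get $\eps^{-1/2}\Pr(A\cap\Gamma)\to0$ along
$\eps_k$. So \eqref{f5} contradicts \eqref{f2}.
\end{proof}

\begin{Theorem}\label{t62}
$\liminf N^{-1/2}(R_N^{\rm perm}-c_N)>0$.
\end{Theorem}

\begin{proof}
Suppose that along a sequence of horizons some strategies lose at most
$(\varphi(0)+o(1))N^{1/2}$ on every list. Pass to the subsequence of
Lemma~\ref{l51}. For fixed $\nu,\theta$, draw the items independently
from the distribution $P_{\nu,\theta}$ that gives to $(1,1)$, $(0,0)$,
$(1,0)$, $(0,1)$ the probabilities
\[
\frac{\nu^+}{N^{1/2}},\qquad\frac{\nu^-}{N^{1/2}},\qquad
\frac12-\frac{|\nu|-\theta}{2N^{1/2}},\qquad
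\frac12-\frac{|\nu|+\theta}{2N^{1/2}}.
\]
Its means are \eqref{e1}. Given the unordered list, the order is
uniformly random. Let $N^{1/2}\ell_N$ be the conditional loss given
this list. Then $\ell_N\le\varphi(0)+o(1)$ uniformly. By the central
limit theorem,
\begin{equation}\label{f6}
\mE_{\nu,\theta}\ell_N\to
\tfrac12\bigl(\mE|Z+\theta|-\theta F(\nu,\theta)\bigr).
\end{equation}

For $\theta=0$ this limit is $\varphi(0)$. In view of the uniform upper
bound, $\ell_N\to\varphi(0)$ in probability under $P_{\nu,0}$. The same
holds under $P_{\nu,\theta}$, because the likelihood ratio of the $N$
items has a bounded second moment. Furthermore, $\ell_N$ is bounded in
mean square. Indeed, the total of each method and the income of the
strategy all differ from $N/2$ by $O(N^{1/2})$ in the $L^2$ norm. So
the limit in \eqref{f6} equals $\varphi(0)$ for all $\nu$ and $\theta$.

By \eqref{b1}, $F(\nu,\theta)=G(\theta)$ for all $\nu$ and all
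$\theta\ne0$. Then \eqref{e2} and continuity give $f=G$, contrary to
Lemma~\ref{l62}.
\end{proof}

\section{Discussion}\label{disc}

For the loss \eqref{a1}, the computations in~\cite{Koln19} indicate
that batch processing raises the minimax risk only slightly. For the
loss \eqref{a2}, with two methods, independent identically distributed
items and large $N$, it does not raise the risk at all. One-by-one
processing with both incomes observed has the same minimax risk $c_N$
as processing in $O(\ln\ln N)$ batches with one income observed.

The proofs show why this is special to two methods and independent
sampling. Near a worst-case distribution, the strategy has to respond
to a small gap at least as fast as the better total grows.
Lemma~\ref{l51} limits this response, and for $K\ge3$ the limit is too
low. For a list in random order the response has to equal $G$, which
Lemma~\ref{l62} forbids.

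The arguments use compactness. They give no explicit values for $N_0$,
$N_1$ or the gaps in Theorems~\ref{t61} and~\ref{t62}. We do not know
whether $R_N(2)=c_N$ holds for every $N$.

\end{document}
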